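# String Extension Learning Using Monoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** A String Extension Learner, as defined by Kasprzik and Kötzing, maps each datum into a semi-lattice and conjectures the supremum of the values seen. We ask which algebraic laws limit the power of such a learner. To this end we replace the semi-lattice by a computable monoid, require the running product to converge, and allow any uniformly computably enumerable hypothesis space.

We determine all sets of monoid identities that give exactly the learning power of semi-lattices. They are the sets that hold in the two-element semi-lattice but not in one particular monoid with eight elements. In particular, commutativity alone, or idempotence alone, costs a monoid learner as much as both together. Associativity alone gives a power strictly between semi-lattice learning and iterative learning. All separations are witnessed by classes of regular languages.

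## 1 Introduction

We study Gold's model of learning in the limit from positive data [Gol67]. A learner reads an enumeration of a language and makes a conjecture after each datum. It *TxtEx-learns* the language iff, on every such enumeration, its conjectures settle on one correct description.

Heinz [Hei10] introduced String Extension Learning, and Kasprzik and Kötzing [KK10] based it on lattices. Their learner maps each word x to an element f(x) of a semi-lattice and conjectures f(x₁) ⊔ … ⊔ f(xₙ), where an element v stands for the language {x | f(x) ⊑ v}. The resulting String Extension Classes (SECs) are characterized in [KK10, HKK12] by properties of the learner, such as consistency and set-drivenness.

A semi-lattice is given by three laws: associativity, commutativity and idempotence. They allow the learner to process its data in blocks, in any order, and without regard to repetitions. *Which of these laws cost learning power, and which other laws cost just as much?*

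For globally consistent iterative learners, all three laws turn out to be free (Corollary 10). We therefore keep the way conjectures are computed, but allow them to be interpreted in any hypothesis space. Write **Lat** and **Mon** for the collections of classes that can then be learned with semi-lattices and with monoids, and **Mon**(E) for monoids satisfying a set E of identities. Our main result, Theorem 14, gives a monoid Q with eight elements such that, for every E,

  **Mon**(E) ⊆ **Lat** ⇔ some identity in E fails in Q.

The learners' monoids may be infinite, and E is arbitrary. Whether a given identity limits learners to the power of semi-lattices can thus be read off an 8 × 8 multiplication table.

The closest earlier result is [KK10, Theorem 14], which recovers a semi-lattice from a set-driven, globally consistent, locally conservative and strongly monotone learner. Our learners need have none of these properties, so the semi-lattice has to be constructed in a different way. Order independence by itself is studied in [Ful90, LZ96], and Kinber and Stephan [KS95] show that every iteratively learnable class has a set-driven learner. We find that iterativeness and order independence cannot always be had together. When they can, set-drivenness can be added at no cost (Corollary 15). For space-bounded computation on finite inputs, Feldman et al. [FMS+06] compare sequential updates with the merging of partial results. Our restriction is convergence rather than space.

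Section 2 introduces the learners and the monoid Q. Section 3 gives the separating classes. Section 4 constructs a semi-lattice learner from any monoid learner obeying an identity that fails in Q, and derives the main theorem. No knowledge of semigroup theory is needed.

## 2 Definitions and Basic Properties

Let Σ be a countable alphabet containing two letters a and b. We call the elements of Σ\* *data*. Finite sequences of data are concatenated by juxtaposition, and ∅ is the empty sequence. For a set D of data, D\* is the set of finite sequences over D. The set of entries of σ is content(σ). The symbol ⊂ denotes proper inclusion, and *ce* abbreviates computably enumerable.

A *text* for L is an infinite sequence of data and pauses whose data are exactly the elements of L. A *learner* is a total computable function h on finite sequences of data. Pauses are skipped, as they are by the String Extension Learners of [KK10]. A *hypothesis space* is a uniformly ce family of languages L(·). The learner *learns* L iff, on every text for L, its outputs converge to some s with L(s) = L. It learns a class iff it learns each member.

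We call h

- *iterative* iff h(σx) is determined by h(σ) and x;
- *order-independent* iff permuting σ never changes h(σ);
- *set-driven* iff h(σ) is determined by content(σ);
- *globally consistent* iff content(σ) ⊆ L(h(σ)) for all σ.

We write **It** for the collection of iteratively learnable classes.

Following [KK10], a *String Extension Space* (SES) is a pair (V, f), where V is an upper semi-lattice with computable suprema, f : Σ\* → V is computable, and every element of V is the supremum of finitely many values of f. Its SEC consists of the languages L_f(v) = {x | f(x) ⊑ v}. Its learner φ_f maps σ to the supremum of f over content(σ), and it learns the SEC iteratively, set-drivenly and globally consistently [KK10, Theorem 6]. We write **SubSEC** for the collection of subclasses of SECs.

### Learning with Other Operations

**Definition 1.** A *String Extension Algebra* (SEA) consists of a decidable set M, a computable binary operation on M with a neutral element 1, and a computable function f : Σ\* → M. Its learner is given by

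  h(∅) = 1, h(σx) = h(σ) · f(x).

Any hypothesis space indexed by M may be used. If the operation is associative, we call h a *monoid learner*.

Note that the product itself has to converge. Every decidable congruence on sequences gives a monoid learner, by representing each congruence class by its member with the least code.

**Definition 2.** An *identity* is an equation u = v between two possibly empty words of variables. It *holds* in a monoid iff it is true under every assignment of elements to the variables. For a set E of identities, **Mon**(E) is the collection of classes learned by a monoid learner in whose monoid all of E holds. We let

  **Mon** = **Mon**(∅), **Lat** = **Mon**({ξη = ηξ, ξξ = ξ}).

We say that σ *absorbs* x iff h(σx) = h(σ), and that it absorbs a set iff it absorbs each element. A sequence is *locking for L* iff it lies in L\* and absorbs L.

**Lemma 3.** Let h be iterative.

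(i) If h learns L, then some sequence is locking for L, and every such sequence σ satisfies L(h(σ)) = L.

(ii) Suppose h is a monoid learner and σ absorbs x. Then every τσ absorbs x, and so does every τ that absorbs content(σ).

*Proof.* Existence in (i) is the locking sequence lemma of Blum and Blum [BB75]. For the second claim, continue σ with a text for L. The conjecture never changes, so it must be correct.

For (ii), we have h(τσx) = h(τ)h(σx) = h(τσ). If τ absorbs content(σ), then h(τ) = h(τσ). □

**Proposition 4.** Let 𝓛 be a class of languages.

(i) 𝓛 ∈ **Mon**({ξη = ηξ}) iff 𝓛 has a learner that is iterative and order-independent.

(ii) 𝓛 ∈ **Lat** iff 𝓛 has a learner that is iterative and set-driven.

(iii) 𝓛 ∈ **It** iff 𝓛 is learned with an SEA whose operation is commutative and idempotent, but not necessarily associative.

*Proof.* In each item, the learner of the algebra plainly has the stated properties. We show the converses.

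For (i) and (ii) we adapt the proof of [KK10, Theorem 14]. Let h be iterative and order-independent. If h(σ) = h(σ′) and h(τ) = h(τ′), then

  h(στ) = h(σ′τ) = h(τσ′) = h(τ′σ′) = h(σ′τ′).

So having the same value under h is a decidable congruence. Its quotient is commutative, and it is also idempotent if h is set-driven.

For (iii), let h be iterative. Let ⟨σ⟩ be a symbol for the least sequence with the same value under h as σ. The algebra consists of a neutral element 1, the symbols ⟨σ⟩, and a new symbol f(x) = [x] for each datum x. Make the operation commutative and idempotent, with

  [x]·[y] = ⟨xy⟩ for x < y, ⟨σ⟩·[x] = ⟨σx⟩, ⟨σ⟩·⟨τ⟩ = max(⟨σ⟩, ⟨τ⟩),

where comparisons refer to codes. Interpret 1, [x] and ⟨σ⟩ as h(∅), h(x) and h(σ). On a text with at least two different data, this learner simulates h on another text for the same language. If h learns the empty language or {x}, then h(∅) or h(x), respectively, is correct, since a text may continue with pauses only. □

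**Definition 5.** Let Q be the following monoid of maps on {0, 1, 2}, with product (gg′)(k) = g(g′(k)). It consists of the identity map, the constant maps c₀, c₁, c₂, and the four maps t_{ij} for i, j ∈ {1, 2}, where

  t_{ij}(k) = i if k ≥ j, and t_{ij}(k) = 0 otherwise.

Let Θ be the set of the four maps t_{ij}, and let E_Q be the set of all identities that hold in Q.

A direct calculation gives

  t_{i₁j₁} ⋯ t_{iᵣjᵣ} = c₀ if i_{s+1} < j_s for some s, and = t_{i₁jᵣ} otherwise. (1)

Let fac₂(u) be the set of factors of length 2 of u. By (1), the value of a non-empty word u under an assignment into Θ depends only on its first letter, its last letter and fac₂(u).

The set Θ ∪ {c₀} is the well-known semigroup A₂, and this description of its words is classical (see [Tra94]). Adjoining constant maps is known as augmentation (see [LRS17]).

An element z of a monoid is a *left zero* iff zs = z for all s. Any product with a left zero among its factors is a left zero. The constant maps are left zeros of Q.

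Finally, let U be the two-element semi-lattice. It is isomorphic to the submonoid {id, c₀} of Q. An identity holds in U iff both sides contain the same variables, in which case it holds in every semi-lattice with a least element.

## 3 Example Classes

In this section we show

  **SubSEC** ⊂ **Lat** ⊂ **Mon**(E_Q) ⊂ **Mon** ⊂ **It**. (2)

The inclusions follow from Section 2, so only strictness needs proof. For i, j, m ≥ 1 and n ≥ 2, we use the data

  a_i = aⁱ, b_i = bⁱ, y_{n,j} = aⁿbʲ, d_{n,m} = bⁿaᵐ.

All languages below are regular, and all hypothesis spaces constructed in this section are uniformly decidable.

**Theorem 6.** **SubSEC** ⊂ **Lat** and **Mon** ⊂ **It**.

*Proof.* For the first claim, take a⁺ and the languages {a₁, …, aₙ, bₙ}. They are learned with (ℕ, max), by mapping bₙ to n and all other data to 0. Suppose an SEC contains a⁺. The grammar of a⁺ is the supremum of f over a finite subset of a⁺, so every language of the SEC containing that subset contains a⁺. This excludes {a₁, …, aₙ, bₙ} for large n.

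For the second claim, take a⁺, b⁺ and the languages Hₙ = {a_i, b_i | 1 ≤ i ≤ n}. An iterative learner stores whether its first datum came from a⁺ or b⁺, together with the largest index n seen on a datum of the other kind. It conjectures Hₙ if there is such a datum, and otherwise a⁺ or b⁺ accordingly.

Suppose a monoid learner learns this class. Choose n so that Hₙ contains the contents of locking sequences for a⁺ and b⁺. By Lemma 3(ii), a locking sequence for Hₙ absorbs a⁺ ∪ b⁺. It is therefore also locking for H_{n+1}, contradicting Lemma 3(i). □

For the next two theorems, let

  Kₙ = {aₙ, bₙ} ∪ {y_{n,j} | j ≥ 1},

  P_{n,m} = {a_i, b_i | 1 ≤ i < n} ∪ {y_{n,j} | 1 ≤ j < m} ∪ {d_{n,m}}.

The idea of the next example is that a learner must sometimes ignore aₙ and must sometimes ignore bₙ. A semi-lattice learner is then forced to ignore both at once, while a monoid learner can alternate between ignoring one and ignoring the other.

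**Theorem 7.** **Lat** ⊂ **Mon**(E_Q).

*Proof.* Let 𝓛 consist of a⁺, b⁺, all Kₙ, and all

  F_{n,m,e} = P_{n,m} ∪ {y_{n,m+e}}, e ∈ {0, 1}.

Suppose a semi-lattice learner learns 𝓛. Choose n ≥ 2 larger than all indices in some locking sequences for a⁺ and b⁺. Choose a locking sequence κ for Kₙ, and choose m ≥ 1 larger than every j with y_{n,j} in κ.

Let σ enumerate P_{n,m}. As the operation is a supremum, σ absorbs P_{n,m}. By Lemma 3(ii), it absorbs aₙ and bₙ. Hence it absorbs content(κ), and hence all of Kₙ. So σ is locking for both F_{n,m,0} and F_{n,m,1}, a contradiction.

*A finite monoid.* Let J be the set of pairs in Q × Q with at least one coordinate c₀. The set

  {(id, id)} ∪ Θ² ∪ {c₁, c₂}² ∪ J

is a submonoid of Q × Q, where squares denote Cartesian squares. Right multiplication maps J into J. Left multiplication by an element of the submonoid either maps J into J or, for an element of {c₁, c₂}², is constant. So collapsing J to a point is a congruence, and the quotient R satisfies E_Q.

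In R, let r₀ be the class J, let r₁ = (c₂, c₂), and let

  p_a = (t₂₁, t₂₂), p_b = (t₂₂, t₂₁), q_a = (t₁₁, t₂₂), q_b = (t₂₂, t₁₁).

Then r₀ and r₁ are distinct left zeros, and

  p_a p_a = p_a q_a = p_a, p_b p_b = p_b q_b = p_b, (3)

  q_a q_b = q_b q_a = r₀, (4)

  p_a r_e = p_b r_e = r_e for e ∈ {0, 1}. (5)

*The learner.* It has one coordinate in R for each pair (n, m). In that coordinate, f is given by

  a₁ ↦ p_a, b₁ ↦ p_b, aₙ ↦ q_a, bₙ ↦ q_b, y_{n,m} ↦ r₀, y_{n,m+1} ↦ r₁,

  d_{n′,m′} ↦ r₀ for (n′, m′) ≠ (n, m),

and all other data are mapped to 1.

One further coordinate collects a finite set of *tags* under union. The data a₁, b₁ and d_{n,m} are their own tags, y_{n,j} has tag n, and other data have none.

The resulting monoid satisfies E_Q, since each coordinate does. If all indices occurring in a sequence are at most k, where k ≥ 1, then its coordinates (n, m) and (min(n, k+1), min(m, k+1)) agree. So equality of products is decidable, and we have a monoid learner.

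*Convergence.* Each language in 𝓛 has finitely many tags. The other coordinates all stop changing by a common time, as follows.

- On a text for a⁺, no coordinate changes after a₁ has appeared, by (3). The case of b⁺ is symmetric.
- On a text for Kₙ, the coordinates (n′, m) with n′ ≠ n stay at 1. In a coordinate (n, m), all factors are among 1, q_a, q_b, r₀, r₁. Once aₙ and bₙ have both appeared, the product is a left zero: either some r_e is a factor, or (4) applies.
- On a text for F_{n,m,e}, every coordinate other than (n, m) is a left zero once d_{n,m} has appeared. Coordinate (n, m) equals r_e once y_{n,m+e} has appeared, by (5).

It remains to name the hypotheses. If there is a tag d_{n,m}, take the least one, and conjecture F_{n,m,1} if coordinate (n, m) is r₁ and F_{n,m,0} otherwise. If there is no such tag but there is a tag n, take the least one and conjecture Kₙ. In the remaining cases, conjecture a⁺ if a₁ is a tag and b⁺ if not. This is correct in each of the limits above. □

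**Theorem 8.** **Mon**(E_Q) ⊂ **Mon**.

*Proof.* Let P′_{n,m} = P_{n,m} ∪ {y_{n+1,j} | 1 ≤ j < m}. Let 𝓛 consist of a⁺, b⁺, all Kₙ, and all

  G_{n,m,e} = P′_{n,m} ∪ {a_{n+e}, b_{n+e}, y_{n+e,m}}, e ∈ {0, 1}.

To learn 𝓛, we modify the learner of Theorem 7. Replace R by the monoid of maps on {s_a, s_b, 0, 1} that fix 0 and 1, composed from left to right. In coordinate (n, m), and for e ∈ {0, 1}, the data act as follows. Data not listed act as the identity.

| datum | image of s_a | image of s_b |
|---|---|---|
| a₁ | s_a | s_a |
| b₁ | s_b | s_b |
| a_{n+e} | s_a | e |
| b_{n+e} | e | s_b |
| y_{n+e,m} | e | e |
| d_{n′,m′} ≠ d_{n,m} | 0 | 0 |

Tags and decidability are as before. A map with image {0, 1} is a left zero.

On a⁺ no coordinate changes after a₁, and likewise for b⁺. On K_k, once a_k and b_k have appeared, the coordinates with k ∈ {n, n+1} are left zeros, while all others remain the identity. On G_{n,m,e}, all coordinates are left zeros once all data have appeared, and coordinate (n, m) then sends s_a to e. Reading e from this value, we get 𝓛 ∈ **Mon**.

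Now suppose h learns 𝓛 with a monoid satisfying E_Q. Choose locking sequences σ_a and σ_b for a⁺ and b⁺, and n ≥ 2 larger than their indices. Choose locking sequences κ_e for K_{n+e}, and m ≥ 1 larger than all second indices in κ₀ and κ₁. Let D_e = P′_{n,m} ∪ {a_{n+e}, b_{n+e}}, and let δ_e enumerate D_e.

The learner converges on the text κ_e y_{n+e,m} δ_e δ_e … for G_{n,m,e}, and κ_e absorbs y_{n+e,m}. So, for large k, the sequence u_e = κ_e δ_eᵏ ∈ D_e\* absorbs D_e. By Lemma 3(ii), it also absorbs K_{n+e}, a⁺ and b⁺. Thus u_e is locking for G_{n,m,e} and absorbs D₀ ∪ D₁.

Let δ enumerate P′_{n,m}, and put

  τ = σ_a σ_b δ, τ′ = σ_a aₙ a_{n+1} σ_b bₙ b_{n+1} δ, w = τ′u₀τ′u₁τ′.

Then h(τ) = h(τ′) and content(τ′) = D₀ ∪ D₁.

Regard the data as variables. We claim that τ′u₀w = τ′u₁w holds in Q. If some variable is assigned a constant map, then τ′ evaluates to a left zero. Otherwise, delete the variables assigned the identity. The two sides are then both empty, or have the same first letter, last letter and factors of length 2, so (1) applies.

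It follows that h(τu₀) = h(τ′u₀w) = h(τ′u₁w) = h(τu₁). But τu_e is locking for G_{n,m,e} by Lemma 3(ii), contradicting Lemma 3(i). □

## 4 Properties of Monoid Learners

In this section we show that any identity failing in Q limits monoid learners to **Lat**. We first attach an SES to every iterative learner h. We then show that such an identity lets us recover the target from the limit reached in that SES.

Identify the data computably with ℕ. For a set D, write D ⊢ x iff x is absorbed by some σ ∈ D\* that has length at most x and all entries less than x. Let cl(D) be the least superset of D closed under ⊢, and let

  base(D) = {x ∈ D | cl(D) ⊬ x}.

**Lemma 9.** Let h be iterative. Let V be the set of finite B with base(B) = B. Put B ⊔ B′ = base(B ∪ B′) and g(x) = base({x}).

(i) V is decidable, and (V, g) is an SES with least element ∅ and L_g(B) = cl(B).

(ii) If h learns L, then B = base(L) belongs to V, B ⊆ L ⊆ cl(B), and φ_g converges to B on every text for L.

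*Proof.* Whether D ⊢ x is decided by a finite test on the elements of D below x. Moreover,

  x ∈ cl(D) ⇔ x ∈ D or cl(D) ∩ [0, x) ⊢ x.

Hence, for finite D, we can decide cl(D) by recursion and compute base(D).

The same equivalence gives base(D) = {x ∈ cl(D) | cl(D) ⊬ x}, so base(D) depends only on cl(D). Induction on x gives cl(base(D)) = cl(D). Therefore cl is an isomorphism from (V, ⊔) to the semi-lattice of closures of finite sets, ordered by inclusion. In particular, φ_g(σ) = base(content(σ)), and g(x) ⊑ B iff x ∈ cl(B). This proves (i).

For (ii), a locking sequence for L witnesses L ⊢ x for all sufficiently large x ∈ L. So B is finite. Whenever B ⊆ D ⊆ L, we have cl(D) = cl(L), and thus base(D) = B. □

For consistent learners this already suffices. (See [JKMS16] for related results on update constraints in iterative learning.)

**Corollary 10.** A class is in **SubSEC** iff it has a learner that is iterative and globally consistent.

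*Proof.* One direction is [KK10, Theorem 6]. For the other, let such a learner h learn L, and let σ witness L ⊢ x. If T is a text for L, then h has the same limit on σxT as on σT. That limit describes L, so x ∈ L by consistency. Hence L = cl(L) = L_g(base(L)). □

Without consistency, two languages learned by h may have the same base. Excluding this takes two algebraic lemmas.

**Lemma 11.** Suppose u = v fails in Q. Then there are words u′, v′ with fac₂(u′) ≠ fac₂(v′) that have the following property. In every monoid N satisfying u = v, we have u′z = v′z for every assignment of the variables and every left zero z of N.

*Proof.* Choose an assignment ψ into Q and a point k with ψ(u)(k) ≠ ψ(v)(k). Append a new variable to both sides and assign c_k to it. Delete all variables that are assigned the identity map. The new identity follows from the old one and still fails under ψ. Write it as

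  u₀ ξ u₁ = v₀ η v₁,

where ξ and η are the first variables on each side that are assigned a constant map. Then ψ maps all variables of u₀ and v₀ into Θ. In particular, neither ξ nor η occurs in u₀ or v₀.

Suppose ξ ≠ η. Given left zeros z and z′ of N, assign z to ξ, z′ to η and 1 to every other variable. This gives z = z′. So N has at most one left zero, and we may take u′ = ξη and v′ = ηξ.

Suppose ξ = η. Assigning z to ξ shows u₀z = v₀z for all assignments and all left zeros z. Take a new variable ζ, and let u′ = ζu₀ζ and v′ = ζv₀ζ. Since ζz always evaluates to a left zero, we have u′z = v′z.

If fac₂(u′) = fac₂(v′), then u₀ and v₀ are both empty, or they share their first letter, last letter and factors of length 2. By (1), ψ(u₀) = ψ(v₀). As ψ(ξ) is a left zero, the identity then holds under ψ, a contradiction. □

The next lemma removes an absorbed letter from a word, at the price of adding context on both sides. Applying the identity may create further copies of that letter. The induction works because all of these can be kept in the right-hand context.

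**Lemma 12.** Let ≈ be a congruence on a free monoid Γ\* whose quotient satisfies an identity u = v with fac₂(u) ≠ fac₂(v). Let G ⊆ Γ, x ∈ Γ \ G and σ ∈ G\* be such that σx ≈ σ. Then, for every w ∈ (G ∪ {x})\*, there are p, r ∈ G\* and q ∈ Γ\* with

  p w q ≈ r.

The words p, q, r can be computed from u, v, x, σ and w.

*Proof.* By symmetry, assume that αβ is a factor of u but not of v. The variables α and β may coincide.

We use induction on the number of occurrences of x in w. If there are none, take p and q empty and r = w. Otherwise write w = w₀xw₁ with w₀ ∈ G\*. The induction hypothesis for σw₁ gives p₁σw₁q₁ ≈ r₁ with p₁, r₁ ∈ G\*. Put

  λ = p₁σ ∈ G\*, ρ = xw₁q₁.

Since σx ≈ σ, we have λρ ≈ r₁.

Define a substitution θ(ξ) = head(ξ) tail(ξ), where

- head(β) = ρ, and head(ξ) is empty for ξ ≠ β;
- tail(α) = w₀, and tail(ξ) = λ for ξ ≠ α.

The word λθ(v) is a concatenation of pieces λ, w₀ and ρ. Since v has no factor αβ, every piece ρ directly follows a piece λ. Replacing each of these disjoint pairs by r₁ gives λθ(v) ≈ r for some r ∈ G\*.

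Write u = u₁αβu₂ at the leftmost occurrence of αβ. Then u₁α has no factor αβ. The same replacement therefore gives λθ(u₁)head(α) ≈ p for some p ∈ G\*. Hence

  r ≈ λθ(v) ≈ λθ(u) = λθ(u₁)head(α) · w₀ρ · tail(β)θ(u₂) ≈ p · w · q₁tail(β)θ(u₂).

Take q = q₁tail(β)θ(u₂). All words were constructed explicitly, without any need to test ≈. □

**Theorem 13.** Let h be a monoid learner whose monoid satisfies an identity that fails in Q. Let (V, g) be the SES of Lemma 9. Then there is a hypothesis space L′(·) with respect to which φ_g learns every language that h learns.

*Proof.* Fix u′ and v′ as given by Lemma 11. Let B ∈ V and C = cl(B). Let N be the submonoid h(C\*), and let Z be its set of left zeros.

For each x ∈ C \ B we can compute a sequence σₓ over C ∩ [0, x) that absorbs x. By Lemma 3(ii) and induction on x, a sequence that absorbs B absorbs all of C. Thus, for w ∈ C\*,

  h(w) ∈ Z ⇔ w absorbs B. (6)

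As B is finite, this condition is decidable.

For σ, τ ∈ C\*, let σ ≈ τ iff h(σ)z = h(τ)z for all z ∈ Z. This is a congruence, because NZ ⊆ Z. Its quotient satisfies u′ = v′ by Lemma 11, and σₓx ≈ σₓ for all x ∈ C \ B.

*Definition of L′(B).* Using (6), search for w ∈ C\* with h(w) ∈ Z. Enumerate nothing unless the search succeeds.

If w has an entry outside B, let x be the largest such entry. Apply Lemma 12 with G = B ∪ (C ∩ [0, x)) and σ = σₓ. This yields a sequence r whose entries outside B are all less than x. Repeat with r, and so on. After finitely many rounds we have computed τ ∈ B\* and p, q ∈ C\* with

  p w q ≈ τ.

Let L′(B) = L(h(τw)). This procedure is uniform in B, so L′(·) is a hypothesis space.

Since h(w) is a left zero of N, every z ∈ Z satisfies

  h(τ)z = h(p)h(w)h(q)z = h(p)h(w). (7)

So h(τ)z does not depend on z.

*Correctness.* Let h learn L, and let B = base(L). By Lemma 9, φ_g converges to B on every text for L, and B ⊆ L ⊆ C.

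Let σ be locking for L. Then h(σ) ∈ Z by (6), so the search for w succeeds. Applying (7) to z = h(w) and to z = h(σ) gives h(τw) = h(τσ). The sequence w may contain data outside L, but τσ lies in L\*. By Lemma 3(ii), τσ is locking for L. Hence

  L′(B) = L(h(τσ)) = L. □

We can now prove the main theorem.

**Theorem 14.** Let E be any set of monoid identities. Exactly one of the following cases applies.

(i) Some identity in E fails in U. Then every class in **Mon**(E) has at most one language.

(ii) All of E holds in U, and some identity in E fails in Q. Then **Mon**(E) = **Lat**.

(iii) All of E holds in Q. Then **Lat** ⊂ **Mon**(E) ⊂ **It**.

*Proof.* The cases are exhaustive, and they are exclusive because U embeds into Q.

In case (i), some variable occurs on only one side of an identity. Setting the other variables to 1 gives ξᵏ = 1 for some k ≥ 1, so the monoid is a group. In a group, x is absorbed only if f(x) = 1. Hence every locking sequence has value 1, and every learned language equals L(1).

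In case (ii), all semi-lattices with a least element satisfy E, so **Lat** ⊆ **Mon**(E). The converse inclusion is Theorem 13.

In case (iii), we have **Mon**(E_Q) ⊆ **Mon**(E) ⊆ **Mon**, and Theorems 6 and 7 apply. □

**Corollary 15.** We have the following.

(i) The eight subsets of {associativity, commutativity, idempotence}, imposed on SEAs, give exactly three learning powers. These are **It** without associativity, **Mon** with associativity alone, and **Lat** in all other cases.

(ii) A class has an iterative order-independent learner iff it has an iterative set-driven learner. Some iteratively learnable class of regular languages has neither.

(iii) For k ≥ 1 and m ≥ 0, we have **Mon**({ξᵐ = ξᵐ⁺ᵏ}) = **Lat** iff m = 1.

*Proof.* In Q we have c₀c₁ ≠ c₁c₀, and t₁₂ᵏ⁺¹ = c₀ ≠ t₁₂ for all k ≥ 1. All other elements of Q are idempotent, so ξ² = ξ³ holds in Q. The claims now follow from Theorem 14 and Proposition 4. □

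## 5 Conclusion and Outlook

We have determined which monoid identities give String Extension Learning exactly the power of semi-lattices, when the hypothesis space may be chosen freely. Associativity is already a restriction on iterative learning. Given associativity, any one identity that fails in Q is at least as restrictive as commutativity and idempotence together, while all the identities of Q together are strictly less restrictive.

By Theorem 8, case (iii) of Theorem 14 contains at least two different learning powers. We do not know how many it contains, or whether some non-trivial identity preserves the full power of **Mon**. Furthermore, Theorem 13 guarantees only a uniformly ce hypothesis space and gives no bound on update time. It would be interesting to know when uniform decidability or polynomial-time updates can be preserved.

## References

[BB75] L. Blum and M. Blum. Toward a mathematical theory of inductive inference. *Information and Control* 28, 1975.

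[FMS+06] J. Feldman, S. Muthukrishnan, A. Sidiropoulos, C. Stein and Z. Svitkina. On the complexity of processing massive, unordered, distributed data. arXiv:cs/0611108, 2006.

[Ful90] M. Fulk. Prudence and other conditions on formal language learning. *Information and Computation* 85, 1990.

[Gol67] E. M. Gold. Language identification in the limit. *Information and Control* 10, 1967.

[Hei10] J. Heinz. String extension learning. *Proceedings of ACL*, 2010.

[HKK12] J. Heinz, A. Kasprzik and T. Kötzing. Learning in the limit with lattice-structured hypothesis spaces. *Theoretical Computer Science* 457, 2012.

[JKMS16] S. Jain, T. Kötzing, J. Ma and F. Stephan. On the role of update constraints and text-types in iterative learning. *Information and Computation* 247, 2016.

[KK10] A. Kasprzik and T. Kötzing. String extension learning using lattices. *Proceedings of LATA*, 2010.

[KS95] E. Kinber and F. Stephan. Language learning from texts: mindchanges, limited memory, and monotonicity. *Information and Computation* 123, 1995.

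[LRS17] E. W. H. Lee, J. Rhodes and B. Steinberg. Join irreducible semigroups. arXiv:1702.03753, 2017.

[LZ96] S. Lange and T. Zeugmann. Set-driven and rearrangement-independent learning of recursive languages. *Mathematical Systems Theory* 29, 1996.

[Tra94] A. N. Trahtman. Identities of a five-element 0-simple semigroup. *Semigroup Forum* 48, 1994.
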